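\documentclass[twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Entropy of Markov Trajectories\\ Through Unordered States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kafsi, Grossglauser and Thiran computed the entropy of a trajectory of a finite Markov chain conditional on a sequence of intermediate states, and suggested that no simple relation ties it to the entropy conditional on an unordered set. We show that there is an exact relation. Suppose that $l$ given intermediate states are all visited with positive probability. The entropy conditional on this event is a weighted average of entropies conditional on sequences of these states, possibly with omissions, plus a mutual information term between $0$ and $\log l!$. The identity extends to any finite collection of ordered reports. We then bound the effect of prescribing a complete order, among the orders of positive probability. The unordered entropy is at most twice the largest ordered entropy plus $\log l!$, and both constants are optimal for $l\geq2$. The smallest ordered entropy is at most $O(l\log l)$ times the unordered entropy, and it can be $(1-o(1))\,l/\ln l$ times as large.
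\end{abstract}

\IEEEPARstart{T}{he} uncertainty about the route that a Markov chain takes between two given states is measured by the entropy of its trajectory. Ekroot and Cover~\cite{EC} found this entropy in closed form. Kafsi, Grossglauser and Thiran~\cite{KGT} added side information: if the trajectory is known to visit a given \emph{sequence} of states, then its entropy splits into one term for each pair of consecutive states, and each term is given by a linear system. Later work applied this result to trajectory segmentation~\cite{KGT2} and related trajectory entropies to hitting times~\cite{Choi}. The case of an unordered \emph{set} of states is less well understood. An example in~\cite{KGT} shows that one particular order can leave more uncertainty than the set does, and it is offered there as evidence that the two entropies are not simply related.

Suppose, for instance, that a traveller drives through several toll stations, and that the list of stations is published without time stamps. We can compute the uncertainty about the route for every ordered list that might have been published instead. Do these ordered entropies, taken together, control the uncertainty that remains? In particular, can the time stamps reduce the uncertainty greatly whatever order they show, and can they increase it greatly whatever order they show? The chain rule does not answer these questions directly. A trajectory that revisits states is compatible with many orders, so the ordered events overlap.

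In this paper, we prove that the unordered entropy of $l$ states is an average of ordered entropies plus an information term between $0$ and $\log l!$ (Theorem~\ref{thm:identity}). The average runs over sequences that may \emph{omit} some states. From the trajectory, we keep a state of the set only if no other state of the set has all its visits between the first and last visits to that state. We then turn to complete orders of positive probability. Some order retains at least half of the unordered entropy in excess of $\log l!$, and this is optimal (Theorem~\ref{thm:max}). It can happen that every order multiplies the entropy by about $l/\ln l$, but some order always multiplies it by at most $15\,l\ln(l+1)$ (Theorem~\ref{thm:min}). The identity and the upper bounds hold for every finite chain in which the destination can be reached from all states, and the bounds do not depend on the size of the chain.

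Visiting a set of states is also the subject of the theory of cover times. Exact expressions there are commonly alternating sums over subsets~\cite{Si}, and exact computation is \#P-hard~\cite{Agh1}. Our proof telescopes along the order in which the states are discovered, in the spirit of Matthews' method~\cite{Matthews} and of its pathwise form in~\cite[Sec.~3.1]{Agh2}. Those arguments concern an unconditioned chain. Under conditioning, every step is biased by all the states that remain to be visited, and we remove this bias with a last-exit decomposition. Such decompositions, and the fact that a chain killed at a last-exit time is a Doob transform of the original chain, are classical~\cite{JP}. We also use Kac's moment formula~\cite{FP}.

\section{The model}
\label{sec:model}
Let $P$ be the transition matrix of a finite Markov chain, and let $s\neq d$ be two states. We assume throughout that $d$ can be reached from every state. The random trajectory $T_{sd}=X_0X_1\ldots X_N$ starts at $X_0=s$ and stops at the first time $N$ at which it reaches $d$. We write $p$ for its law and, for any path $\gamma$, we write $p(\gamma)$ for the product of the transition probabilities along $\gamma$. The length $N$ has a geometric tail, so all the entropies below are finite. The logarithm $\log$ is in base $2$.

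The entropy $H_{sd}=H(T_{sd})$ satisfies~\cite[Lemma~3]{KGT}
\begin{equation}
\label{eq:local}
H_{sd}=\sum_{y\neq d}G_{sy}H(P_{y\cdot}),
\end{equation}
where $G_{sy}$ is the expected number of visits to $y$, time $0$ included, and $H(P_{y\cdot})$ is the entropy of row $y$ of $P$.

\subsection{Conditioning on a Sequence}
Let $\vect u=u_1\ldots u_l$ be a sequence of states other than $d$. We denote by $\mathcal T^{\vect u}_{sd}$ the event that $\vect u$ is a subsequence, not necessarily contiguous, of $X_1\ldots X_{N-1}$. We call $\vect u$ \emph{feasible} if this event has positive probability, and we then put $H_{sd|\vect u}=H(T_{sd}\mid\mathcal T^{\vect u}_{sd})$.

For $a,b\neq d$, let $\alpha_{ab}$ be the probability that the chain started at $a$ visits $b$, at a positive time, before it reaches $d$. If $\alpha_{ab}>0$, the \emph{leg} from $a$ to $b$ is the path up to the first such visit, conditional on there being one. Its law is $p(\gamma)/\alpha_{ab}$, and we denote its entropy by $L_{ab}$; this is the quantity $H_{ab|\bar d}$ of~\cite{KGT}. The leg from $a$ to $d$ is simply $T_{ad}$, so that $\alpha_{ad}=1$ and $L_{ad}=H_{ad}$. With $u_0=s$ and $u_{l+1}=d$, the strong Markov property and~\cite[Lemma~1]{KGT} give
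\begin{equation}
\label{eq:ordered}
p(\mathcal T^{\vect u}_{sd})=\prod_{i=0}^{l}\alpha_{u_iu_{i+1}},
\qquad
H_{sd|\vect u}=\sum_{i=0}^{l}L_{u_iu_{i+1}}.
\end{equation}

\subsection{Conditioning on a Set}
Let $U$ be a set of $l$ states other than $s$ and $d$. We call $U$ \emph{feasible} if, with positive probability, $T_{sd}$ visits all its states. The entropy of $T_{sd}$ conditional on this event is denoted by $H_{sd|U}$. An \emph{order} of $U$ is a sequence in which each state of $U$ appears exactly once.

Our running example is the \emph{star} with centre $s$, leaves $1,\ldots,l,d$ and parameter $\theta>0$. Every leaf leads back to $s$, and
\begin{equation}
\label{eq:star}
P_{s1}=\dots=P_{sl}=\frac1{l+\theta},\qquad P_{sd}=\frac\theta{l+\theta}.
\end{equation}
We take $U=\{1,\ldots,l\}$. For $b\in U$ and $a\neq b,d$, we have $\alpha_{ab}=1/(1+\theta)$. At each departure from the centre, the leg from $a$ to $b$ therefore moves to $b$ with probability $(1+\theta)/(l+\theta)$, and to each other state of $U$ with probability $1/(l+\theta)$.

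Take $l=2$ and $\theta=1$. By~\eqref{eq:local}, these legs have entropy $\frac32\log3-1$, and $L_{1d}=L_{2d}=3\log3$. Hence
\begin{align*}
H_{sd|1}=H_{sd|2}&=\tfrac92\log3-1\approx6.13,\\
H_{sd|12}=H_{sd|21}&=6\log3-2\approx7.51.
\end{align*}
Conditional on the set $\{1,2\}$, the trajectory consists of a fair choice of the first leaf, a leg to the other leaf, and a leg to $d$. Thus $H_{sd|\{1,2\}}=\frac92\log3\approx7.13$ bits. \emph{Both} orders leave more uncertainty than the set. Consequently, $H_{sd|U}$ cannot in general be an average over the orders of $U$ plus a nonnegative term. In the next section, we see that the shorter sequences supply what is missing.

\section{The Entropy of Trajectories Through Unordered States}
\label{sec:identity}
It takes no more work to treat several observers whose clocks are not synchronized. Observer $j$, for $1\leq j\leq r$, provides a \emph{report} $\vect u^j$, which is a sequence of $l_j\geq1$ states other than $d$. States may be repeated within a report and across reports. The side information is the event
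\[
\mathcal E=\bigcap_{j=1}^r\mathcal T^{\vect u^j}_{sd},
\]
and we assume that $p(\mathcal E)>0$. We put
\[
l=l_1+\dots+l_r,\qquad M=\frac{l!}{l_1!\cdots l_r!}.
\]
A sequence is a single report, with $M=1$. A set is a collection of $l$ reports of length one, with $M=l!$. In this section, all expectations, entropies and mutual informations refer to the conditional law $q=p(\cdot\mid\mathcal E)$.

We first read the trajectory forwards. Let $t_0=0$ and $A_0=s$, and let $\mathcal R_1$ be the list of reports. As long as $\mathcal R_k$ is not empty, step $k$ is defined as follows. Let $S_k$ be the set of first states of the sequences in $\mathcal R_k$, and put
\[
t_k=\min\{t>t_{k-1}:X_t\in S_k\},\qquad A_k=X_{t_k}.
\]
We obtain $\mathcal R_{k+1}$ from $\mathcal R_k$ by deleting the first state of every sequence that begins with $A_k$, and discarding the sequences that become empty. This procedure matches each report as early as possible. Hence, given the trajectory up to $t_{k-1}$, the event $\mathcal E$ occurs if and only if every sequence in $\mathcal R_k$ appears after time $t_{k-1}$. On $\mathcal E$, the procedure ends after $K\leq l$ steps. The history $A^{k-1}=(A_1,\ldots,A_{k-1})$ determines $\mathcal R_k$, and in particular whether $k\leq K$.

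We next read the trajectory backwards. The \emph{deadline} of a sequence in $\mathcal R_k$ is the largest $t$ for which it is a subsequence of $X_t\ldots X_N$. At its deadline, the trajectory is at the first state of that sequence. Let $g_k$ be the earliest deadline in $\mathcal R_k$, and put
\[
B_k=X_{g_k}.
\]
Then $B_k\in S_k$ and $g_k\geq t_k$. Among the states that are awaited at step $k$, the state $A_k$ is the one that arrives first, and $B_k$ is the one that is most urgent. We call step $k$ \emph{pivotal} if $A_k=B_k$. The \emph{pivotal sequence} $\vect V=V_1\ldots V_n$, of random length $n$, lists the states $A_k$ of the pivotal steps in order. We put $V_0=s$ and $V_{n+1}=d$.

For a set $U$, the sequence $A_1\ldots A_l$ is the order of first visits, and $B_k$ is the state among $A_k,\ldots,A_l$ whose last visit comes first. Call the time interval from the first to the last visit to $u$ the \emph{span} of $u$. Then $\vect V$ lists exactly those states of $U$ whose span contains the span of no other state of $U$. If the successive visits to $U$ are $121343$, for example, then the $A_k$ are $1,2,3,4$, the $B_k$ are $2,2,4,4$, and $\vect V=24$.

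Our first lemma is deterministic. For a function $f$ of two states, we write $f^*_{ab}=f_{ab}$ if $a\neq b$, and $f^*_{bb}=0$.

\begin{lemma}
\label{lem:telescope}
For every trajectory in $\mathcal E$ and every $f$,
\begin{equation}
\label{eq:telescope}
\sum_{k=1}^K\bigl(f_{A_{k-1}B_k}-f^*_{A_kB_k}\bigr)+f_{A_Kd}=\sum_{i=0}^nf_{V_iV_{i+1}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Suppose that step $k$ is not pivotal. A sequence with deadline $g_k$ begins with $B_k\neq A_k$, so it belongs unchanged to $\mathcal R_{k+1}$. Deleting the first state of another sequence cannot make its deadline earlier. Therefore $k<K$, $g_{k+1}=g_k$ and $B_{k+1}=B_k$. In particular, step $K$ is pivotal and $A_K=V_n$.

Now let $i<K$ be $0$ or a pivotal step, and let $j$ be the next pivotal step. We have just seen that $B_k=A_j$ for $i<k\leq j$. The terms of the first sum with $i<k\leq j$ thus telescope to $f_{A_iA_j}$. Adding over these blocks gives~\eqref{eq:telescope}.
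\end{IEEEproof}

The second lemma explains the choice of $B_k$. Once the most urgent state is known, the trajectory travels to it as if there were no other constraint.

\begin{lemma}
\label{lem:free}
Fix a history $A^{k-1}$ of positive probability with $k\leq K$, and let $x=A_{k-1}$. Given this history and a value $B_k=b$ of positive probability, the part of the trajectory from time $t_{k-1}$ to the next visit to $b$ is distributed as the leg from $x$ to $b$.
\end{lemma}

\begin{IEEEproof}
By the strong Markov property, given the trajectory up to $t_{k-1}$, its remainder is distributed as $T_{xd}$ conditional on the reports $\mathcal R_k$. The state $B_k$ is a function of this remainder. It is therefore enough to treat $k=1$.

Let $\tau$ be the first positive time at which the trajectory visits $b$. Let $\mathcal C_b$ be the set of trajectories from $b$ to $d$ that contain every report, the initial state being counted, and whose shortest suffix with this property begins with $b$. On $\mathcal E$, the shortest suffix of $T_{sd}$ that contains every report is $X_{g_1}\ldots X_N$. If it begins with $b$, then $\tau\leq g_1$. It follows that
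\[
\mathcal E\cap\{B_1=b\}=\{\tau<N,\ X_\tau\ldots X_N\in\mathcal C_b\}.
\]
By the strong Markov property at $\tau$, this event occurs together with $X_0\ldots X_\tau=\gamma$ with $p$-probability $p(\gamma)\sum_{\gamma'\in\mathcal C_b}p(\gamma')$. The second factor does not depend on $\gamma$, so the conditional law of $X_0\ldots X_\tau$ is proportional to $p(\gamma)$.
\end{IEEEproof}

Let $W_k=X_{t_{k-1}}\ldots X_{t_k}$ be the path followed during step $k$. Its entropy can now be expressed in terms of legs.

\begin{lemma}
\label{lem:step}
Conditional on any history $A^{k-1}$ of positive probability with $k\leq K$,
\begin{equation}
\label{eq:step}
H(W_k)=\E\bigl[L_{A_{k-1}B_k}-L^*_{A_kB_k}\bigr]+I(A_k;B_k).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We omit the history from the notation and put $x=A_{k-1}$. Condition on $B_k=b$. Because $b\in S_k$, the leg of Lemma~\ref{lem:free} begins with $W_k$. Given $W_k$, the rest of this leg is empty if $A_k=b$, and otherwise it is distributed as the leg from $A_k$ to $b$. By the chain rule,
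\begin{equation}
\label{eq:split}
L_{xb}=H(W_k\mid B_k=b)+\E\bigl[L^*_{A_kb}\mid B_k=b\bigr].
\end{equation}
Moreover, for each possible value $\gamma$ of $W_k$, with final state $a$,
\begin{equation}
\label{eq:lawW}
q(W_k=\gamma\mid B_k=b)=\frac{p(\gamma)}{\alpha_{xb}}\cdot
\begin{cases}\alpha_{ab}&\text{if }a\neq b,\\1&\text{if }a=b.\end{cases}
\end{equation}
Given $A_k=a$, the law of $W_k$ is thus proportional to $p(\gamma)$ whatever the value of $b$. As $A_k$ is a function of $W_k$, we obtain
\[
H(W_k)-H(W_k\mid B_k)=I(W_k;B_k)=I(A_k;B_k).
\]
Averaging~\eqref{eq:split} over $b$ now gives~\eqref{eq:step}.
\end{IEEEproof}

These lemmas combine into our main result. For $K<k\leq l$, we set $A_k$, $B_k$ and $W_k$ equal to a fixed dummy symbol.

\begin{theorem}
\label{thm:identity}
Let $\mathcal E$ be given by reports as above, with $p(\mathcal E)>0$, and let $w(\vect v)=q(\vect V=\vect v)$ be the law of the pivotal sequence. Then
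\begin{equation}
\label{eq:identity}
H(T_{sd}\mid\mathcal E)=\sum_{\vect v}w(\vect v)\,H_{sd|\vect v}+J,
\end{equation}
where the sum is over the support of $w$, and
\begin{align}
J&=\sum_{k=1}^lI(A_k;B_k\mid A^{k-1})\label{eq:J1}\\
&=\sum_{\vect v}w(\vect v)\log\frac{p(\mathcal E)}{p(\mathcal T^{\vect v}_{sd})}.\label{eq:J2}
\end{align}
Moreover, $0\leq J\leq H(A_1,\ldots,A_l)\leq\log M$.
\end{theorem}

\begin{IEEEproof}
The sequence $\vect V$ is a subsequence of the trajectory, so every $\vect v$ in the support of $w$ is feasible.

The trajectory is in one-to-one correspondence with $W_1,\ldots,W_l$ together with its final part $X_{t_K}\ldots X_N$. Given the preceding parts, the law of $W_k$ depends only on $A^{k-1}$, and the final part is an unconditioned trajectory from $A_K$ to $d$. Hence
\[
H(T_{sd}\mid\mathcal E)=\sum_{k=1}^lH(W_k\mid A^{k-1})+\E[L_{A_Kd}].
\]
The histories with $k>K$ contribute nothing to the $k$th term. We apply Lemma~\ref{lem:step} to the other histories, and then Lemma~\ref{lem:telescope} with $f=L$. With $J$ defined by~\eqref{eq:J1}, this yields
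\[
H(T_{sd}\mid\mathcal E)=\E\Bigl[\sum_{i=0}^nL_{V_iV_{i+1}}\Bigr]+J,
\]
which is~\eqref{eq:identity} by~\eqref{eq:ordered}.

To prove~\eqref{eq:J2}, let $\phi_k$ be the probability that an unconditioned trajectory from $A_{k-1}$ to $d$ satisfies the reports $\mathcal R_k$. This is a function of $A^{k-1}$, with $\phi_1=p(\mathcal E)$ and $\phi_{K+1}=1$. Let $\mu_k(a)$ be the probability that the first state of $S_k$ visited by such a trajectory at a positive time is $a$. The strong Markov property gives
\[
q(A_k\mid A^{k-1})=\mu_k(A_k)\,\phi_{k+1}/\phi_k.
\]
We obtain $q(A_k\mid A^{k-1},B_k)$ by summing~\eqref{eq:lawW} over the paths that end at $A_k$. With $f_{ab}=\log\alpha_{ab}$, we find
\begin{multline*}
\log\frac{q(A_k\mid A^{k-1},B_k)}{q(A_k\mid A^{k-1})}\\
=\log\frac{\phi_k}{\phi_{k+1}}-\bigl(f_{A_{k-1}B_k}-f^*_{A_kB_k}\bigr).
\end{multline*}
By Lemma~\ref{lem:telescope} and~\eqref{eq:ordered}, the sum of these terms over $k\leq K$ is $\log p(\mathcal E)-\log p(\mathcal T^{\vect V}_{sd})$. Taking expectations gives~\eqref{eq:J2}.

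Finally, the $k$th term of~\eqref{eq:J1} lies between $0$ and $H(A_k\mid A^{k-1})$. To count the values of $(A_1,\ldots,A_l)$, write down, step after step, the indices of the reports that are shortened, in increasing order within each step. Index $j$ appears $l_j$ times in the resulting word, so there are at most $M$ such words. The first index identifies $A_1$, and hence all the reports shortened at step $1$. The next index identifies $A_2$, and so on. Thus $H(A_1,\ldots,A_l)\leq\log M$.
\end{IEEEproof}

For a single report, every step is pivotal and $J=0$, so we recover~\eqref{eq:ordered}. In general, the identity does not come from writing $q$ as a mixture of the laws $p(\cdot\mid\mathcal T^{\vect v}_{sd})$. When $\vect v$ omits a state, that law may give weight to trajectories outside $\mathcal E$.

Let us return to the star with $l=2$ and $\theta=1$. Suppose that leaf $1$ is visited first. With probability $2/3$, the last visit to $U$ is at leaf $2$, and then $\vect V=12$. Otherwise the span of $1$ contains that of $2$, and $\vect V=2$. Therefore $w(12)=w(21)=1/3$ and $w(1)=w(2)=1/6$. The variables $A_1$ and $B_1$ are fair bits that agree with probability $2/3$, so $J=\frac53-\log3$. Theorem~\ref{thm:identity} gives
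\[
\tfrac23(6\log3-2)+\tfrac13\bigl(\tfrac92\log3-1\bigr)+\tfrac53-\log3=\tfrac92\log3,
\]
which is the value found in Section~\ref{sec:model}.

\section{The Effect of a Complete Order}
\label{sec:orders}
From now on, $U$ is a feasible set of $l\geq1$ states. We write $H_{\min}$ and $H_{\max}$ for the smallest and the largest value of $H_{sd|\vect u}$ over the feasible orders $\vect u$ of $U$.

\subsection{The Least Predictable Order}
The pivotal sequence can be completed into an order while keeping at least half of its entropy. This leads to a sharp bound.

\begin{theorem}
\label{thm:max}
Let $U$ be a feasible set of $l$ states. With $\vect v$ ranging over the nonempty feasible sequences of distinct states of $U$,
\begin{equation}
\label{eq:sandwich}
\min_{\vect v}H_{sd|\vect v}\leq H_{sd|U}\leq\max_{\vect v}H_{sd|\vect v}+\log l!.
\end{equation}
For complete orders,
\begin{equation}
\label{eq:two}
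H_{sd|U}\leq2H_{\max}+\log l!.
\end{equation}
For each $l\geq2$, neither the factor $2$ nor the term $\log l!$ in~\eqref{eq:two} can be decreased, even if the other is replaced by an arbitrarily large constant.
\end{theorem}

\begin{IEEEproof}
The bounds~\eqref{eq:sandwich} follow at once from Theorem~\ref{thm:identity}. That theorem also shows that there is a trajectory of positive probability that visits all of $U$ and whose pivotal sequence $\vect v=v_1\ldots v_n$ satisfies $H_{sd|U}\leq H_{sd|\vect v}+\log l!$.

In this trajectory, the span of each omitted state $u\in U$ contains a span that is minimal under inclusion, which is the span of some $v_i$. We attach $u$ to one such $v_i$, and note that $\alpha_{uv_i}>0$ and $\alpha_{v_iu}>0$. Number the consecutive pairs of $sv_1\ldots v_nd$ from $0$ to $n$. Each $v_i$ belongs to one even pair and one odd pair. We form the order $\vect u'$ by inserting the states attached to each $v_i$ next to $v_i$, on the side of its even pair. We form $\vect u''$ in the same way with the odd pairs. Both orders are feasible, because the relation $\alpha_{ab}>0$ is transitive. All the odd pairs remain consecutive in $s\vect u'd$, and all the even pairs remain consecutive in $s\vect u''d$. By~\eqref{eq:ordered},
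\[
H_{sd|\vect v}\leq H_{sd|\vect u'}+H_{sd|\vect u''}\leq2H_{\max},
\]
which proves~\eqref{eq:two}.

To see that $\log l!$ is needed, let $\theta\to\infty$ in the star~\eqref{eq:star}. By~\eqref{eq:local}, the entropy of each leg between distinct states tends to $0$, and so does $H_{\max}$. By symmetry, the order of first visits is uniform, so $H_{sd|U}\geq\log l!$.

To see that the factor $2$ is needed, take $U=\{1,\ldots,l\}$ and a small $\epsilon>0$. Let $P_{j,j+1}=1$ for $2\leq j<l$, let $P_{ds}=1$, and let
\begin{align*}
P_{s1}&=\epsilon^2, & P_{s2}&=1-\epsilon^2,\\
P_{1d}&=\epsilon, & P_{12}&=1-\epsilon,\\
P_{l1}&=\epsilon, & P_{ld}&=1-\epsilon.
\end{align*}
We call the transitions $s\to1$ and $1\to d$ \emph{wide}, and we replace each of them with $m$ equiprobable parallel paths of length two, a device taken from the example in~\cite{KGT}. Each entropy under consideration then equals its value for $m=1$, plus $\log m$ times the conditional expected number of wide transitions.

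The trajectory visits all of $U$ with probability
\[
\epsilon^2(1-\epsilon)+(1-\epsilon^2)\epsilon=\epsilon+O(\epsilon^2).
\]
It does so and uses $s\to1$ with probability $\epsilon^2(1-\epsilon)$. It does so and uses $1\to d$ with probability at least $(1-\epsilon^2)\epsilon^2$. The coefficient of $\log m$ in $H_{sd|U}$ is thus at least $2\epsilon-O(\epsilon^2)$.

For an order, only the first and the last legs can contain a wide transition, and each contains at most one. For $2\leq j\leq l$, the probabilities that they do are
\begin{align*}
s\text{ to }1&:\ \frac{\epsilon}{1+\epsilon-\epsilon^2}, &
s\text{ to }j&:\ \frac{\epsilon^2(1-\epsilon)}{1-\epsilon^3},\\
1\text{ to }d&:\ \frac{\epsilon}{1-\epsilon+\epsilon^2}, &
j\text{ to }d&:\ \frac{\epsilon^2}{1-\epsilon+\epsilon^2}.
\end{align*}
An order cannot both begin and end with state $1$, so its coefficient of $\log m$ is at most $\epsilon+O(\epsilon^2)$. For any $c<2$, we can therefore fix $\epsilon$ so that $H_{sd|U}-cH_{\max}\to\infty$ as $m\to\infty$.
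\end{IEEEproof}

\subsection{The Most Predictable Order}
In Section~\ref{sec:model}, we met a chain with $H_{\min}>H_{sd|U}$. How large can the ratio be? Given that all of $U$ is visited, some order $\vect u$ has $q(\mathcal T^{\vect u}_{sd})\geq1/l!$. Conditioning on the indicator of this event gives $H_{\min}\leq l!\,H_{sd|U}$. We show that the worst ratio is in fact nearly linear in $l$.

We build the order one state at a time, imitating the order of first visits. The difficulty is that the leg from $s$ to $A_1$ may pass through other states of $U$, unlike the path $W_1$. Its entropy can be much larger than that of $W_1$. The next lemma controls it outside an event of small probability.

\begin{lemma}
\label{lem:first}
Let $\nu$ be the law of the first state of $U$ to be visited, conditional on all of $U$ being visited. For every $0<\eta<1$, the support of $\nu$ has a subset $U_0$ such that $\nu(U_0)\geq1-\eta$ and
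\[
\sum_{b\in U_0}\nu(b)L_{sb}\leq2\ln(2/\eta)\,H_{sd|U}.
\]
\end{lemma}

\begin{IEEEproof}
Under $q$, let $Y=X_0\ldots X_{g_1}$ be the trajectory up to the earliest deadline. Let $\phi(y)$ be the probability that a trajectory from $y$ to $d$ visits all of $U$, the initial state being counted, and let $\phi(d)=0$. For a path $\gamma$ from $s$ to $y$ that avoids $d$, the Markov property gives
\begin{equation}
\label{eq:doob}
q(Y\text{ begins with }\gamma)=p(\gamma)\,\phi(y)/\phi(s).
\end{equation}
Thus $Y$ is a Markov chain on $\{\phi>0\}$ that moves from $y$ to $z$ with probability $\tilde P_{yz}=P_{yz}\phi(z)/\phi(y)$ and is killed with the remaining probability. From any starting state, it is killed in finite time.

For this chain started at $y$, let $\tilde G_{yb}$ be the expected number of visits to $b$, and let $\rho_{yb}=\tilde G_{yb}/\tilde G_{bb}$ be the probability of visiting $b$. Time $0$ is counted in both. Put
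\[
e_{yz}=\tilde G_{sy}\tilde P_{yz}\log(1/\tilde P_{yz})\geq0.
\]
We apply~\eqref{eq:local} to $Y$, treating killing as a move to an extra state. Since $Y$ is a function of $T_{sd}$,
\begin{equation}
\label{eq:HY}
\sum_{y,z}e_{yz}\leq H(Y)\leq H_{sd|U}.
\end{equation}

Let $\nu(b)>0$. By~\eqref{eq:doob}, given that $Y$ visits $b$, its path up to the first such visit is distributed as the leg from $s$ to $b$. The conditional probability of this path is at least the product of the $\tilde P_{yz}$ along it. Hence $L_{sb}$ is at most the conditional expectation of the sum of $\log(1/\tilde P_{yz})$ along the path. Each transition of the path ends at $b$ or is followed by a visit to $b$, and the expected number of transitions $y\to z$ of $Y$ with this property is $\tilde G_{sy}\tilde P_{yz}\rho_{zb}$. Therefore
\begin{equation}
\label{eq:legbound}
\rho_{sb}L_{sb}\leq\sum_{y,z}e_{yz}\,\rho_{zb}.
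\end{equation}
Put $\lambda=2\ln(2/\eta)$. By~\eqref{eq:HY} and~\eqref{eq:legbound}, it remains to find a set $U_0$ with $\nu(U_0)\geq1-\eta$ such that
\begin{equation}
\label{eq:goal}
\sum_{b\in U_0}\nu(b)\,\frac{\rho_{zb}}{\rho_{sb}}\leq\lambda\qquad\text{for all }z.
\end{equation}

Let $\kappa(b)=\nu(b)/\tilde G_{sb}$ on the support of $\nu$, and $\kappa=0$ elsewhere. Let $Z=\sum_t\kappa(Y_t)$. Because $g_1\geq t_1$, the chain $Y$ enters $U$ with probability one, at a state with law $\nu$. Thus $\tilde G_{sb}=\sum_a\nu(a)\tilde G_{ab}$ for $b$ in the support of $\nu$, and so
\begin{equation}
\label{eq:invariant}
\tilde G_{sb}\kappa(b)=\sum_a\nu(a)\tilde G_{ab}\kappa(b)=\nu(b)
\end{equation}
for all $b$. As in Kac's moment formula, the Markov property gives, for $j\geq1$,
\begin{align*}
\frac{\E[Z^j]}{j!}&\leq\E\sum_{i_1\leq\dots\leq i_j}\kappa(Y_{i_1})\cdots\kappa(Y_{i_j})\\
&=\sum_{b_1,\ldots,b_j}\tilde G_{sb_1}\kappa(b_1)\cdots\tilde G_{b_{j-1}b_j}\kappa(b_j).
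\end{align*}
Summing successively over $b_1,\ldots,b_j$ and using~\eqref{eq:invariant}, we see that the last expression equals $1$. Consequently, $\E[\exp(Z/2)]\leq2$.

Let $\zeta(a)=\sum_b\tilde G_{ab}\kappa(b)$ be the mean of $Z$ for the chain started at $a$. The strong Markov property at the entrance to $U$ and Jensen's inequality give
\[
\sum_a\nu(a)\exp(\zeta(a)/2)\leq2.
\]
The set $U_0=\{a:\nu(a)>0,\ \zeta(a)\leq\lambda\}$ therefore has $\nu(U_0)\geq1-2\exp(-\lambda/2)=1-\eta$. The left side of~\eqref{eq:goal} equals $\sum_{b\in U_0}\tilde G_{zb}\kappa(b)$, which is the expected contribution to $Z$ of the visits to $U_0$ for the chain started at $z$. Nothing is contributed before the first visit to $U_0$. If that visit is at $a$, the expected contribution from then on is at most $\zeta(a)\leq\lambda$. This proves~\eqref{eq:goal}.
\end{IEEEproof}

\begin{theorem}
\label{thm:min}
For every feasible set $U$ of $l\geq1$ states,
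\begin{equation}
\label{eq:min}
H_{\min}\leq15\,l\ln(l+1)\,H_{sd|U}.
\end{equation}
On the other hand, for the star~\eqref{eq:star} with $\theta=(\ln l)^{-1/2}$,
\begin{equation}
\label{eq:minlower}
\frac{H_{\min}}{H_{sd|U}}\geq(1-o(1))\frac l{\ln l}\qquad\text{as }l\to\infty.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We write $H_{\min}(s,U)$ to show the source and the set. Let $\eta_j=(j+1)^{-2}$, $c_0=1$ and
\[
c_j=\frac{c_{j-1}+2\ln(2/\eta_j)}{1-\eta_j}.
\]
We prove by induction on $l$ that $H_{\min}(s,U)\leq c_lH_{sd|U}$. For the empty set, both sides equal $H_{sd}$.

Let $l\geq1$. Given that $b$ is the first state of $U$ to be visited, the rest of the trajectory is distributed as $T_{bd}$ conditional on visiting all of $U\setminus\{b\}$. Hence
\[
\sum_b\nu(b)H_{bd|U\setminus\{b\}}\leq H_{sd|U}.
\]
For each $b$ with $\nu(b)>0$, we can begin an order with $b$ and continue with the best order from $b$. By~\eqref{eq:ordered} and the induction hypothesis,
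\[
H_{\min}(s,U)\leq L_{sb}+c_{l-1}H_{bd|U\setminus\{b\}}.
\]
We multiply by $\nu(b)$ and sum over the set $U_0$ of Lemma~\ref{lem:first}, taken with $\eta=\eta_l$. This gives
\[
(1-\eta_l)H_{\min}(s,U)\leq\bigl(2\ln(2/\eta_l)+c_{l-1}\bigr)H_{sd|U},
\]
which completes the induction. Now
\[
\prod_{j=1}^l\frac1{1-\eta_j}=\frac{2(l+1)}{l+2}<2,
\]
and $2\ln(2/\eta_j)\leq6\ln(l+1)$ for $1\leq j\leq l$. Therefore $c_l\leq2+12\,l\ln(l+1)\leq15\,l\ln(l+1)$, which proves~\eqref{eq:min}.

In the star, each of the first $l$ legs of an order leaves the centre $(l+\theta)/(1+\theta)$ times on average, and each departure has entropy at least $\frac{l-1}{l+\theta}\log(l+\theta)$. By~\eqref{eq:local} and~\eqref{eq:ordered},
\[
H_{\min}\geq\frac{l(l-1)}{1+\theta}\log(l+\theta).
\]
To bound $H_{sd|U}$, let $D$ be the number of departures of $T_{sd}$ from the centre. While $j$ states of $U$ are unvisited, the number of departures needed to reach one of them or $d$ is geometric with mean $(l+\theta)/(j+\theta)$. This number is independent of which of these states is reached, so conditioning on visiting all of $U$ does not change its law. Under $q$, we thus have
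\[
\E[D]=\sum_{j=0}^l\frac{l+\theta}{j+\theta}\leq(l+\theta)\Bigl(\frac1\theta+1+\ln l\Bigr).
\]
A trajectory that visits all of $U$ has $q$-probability at least its $p$-probability, which is $\theta(l+\theta)^{-D}$. Hence
\[
H_{sd|U}\leq\E[D]\log(l+\theta)+\log(1/\theta).
\]
For $\theta=(\ln l)^{-1/2}$, the two bounds become $H_{\min}\geq(1-o(1))\,l^2\log l$ and $H_{sd|U}\leq(1+o(1))\,l\ln l\,\log l$. As $H_{sd|U}\geq\log l!>0$, this proves~\eqref{eq:minlower}.
\end{IEEEproof}

\section{Conclusion}
We have shown that the entropy of a Markov trajectory conditional on a feasible set of states is the mean ordered entropy of its pivotal sequence, plus the information that the first arrivals share with the most urgent states. The same identity holds for several ordered reports. In terms of location privacy, deleting the time stamps from $l$ locations leaves at most $\log l!$ bits more than twice the uncertainty of the least predictable order. It can also leave less uncertainty than any order would, by a factor of about $l/\ln l$.

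Two limitations remain. The weights $w$ may have exponentially many nonzero entries, so Theorem~\ref{thm:identity} does not by itself give an efficient algorithm. Also, Theorem~\ref{thm:min} shows that the worst ratio $H_{\min}/H_{sd|U}$ is $l^{1+o(1)}$, but its two bounds differ by a factor of order $(\ln l)^2$, and we have not closed this gap.

\begin{thebibliography}{10}

\bibitem{EC}
L.~Ekroot and T.~M. Cover, ``The entropy of Markov trajectories,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1418--1421, 1993.

\bibitem{KGT}
M.~Kafsi, M.~Grossglauser, and P.~Thiran, ``The entropy of conditional Markov trajectories,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp.~5577--5583, 2013, arXiv:1212.2831.

\bibitem{KGT2}
M.~Kafsi, M.~Grossglauser, and P.~Thiran, ``Traveling salesman in reverse: Conditional Markov entropy for trajectory segmentation,'' in \emph{Proc. IEEE Int. Conf. Data Mining}, 2015.

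\bibitem{Choi}
M.~C.~H. Choi, ``Velocity formulae between entropy and hitting time for Markov chains,'' arXiv:1805.02162, 2018.

\bibitem{Si}
I.~M. Si, ``Nonlocality of cover-time changes under edge addition,'' arXiv:2608.27474, 2026.

\bibitem{Agh1}
R.~Aghazadeh, ``How hard is it to compute cover time?'' arXiv:2610.38998, 2026.

\bibitem{Matthews}
P.~Matthews, ``Covering problems for Markov chains,'' \emph{Ann. Probab.}, vol.~16, no.~3, pp.~1215--1228, 1988.

\bibitem{Agh2}
R.~Aghazadeh, ``Lollipop graphs maximize cover time,'' arXiv:2612.47276.

\bibitem{JP}
M.~Jacobsen and J.~W. Pitman, ``Birth, death and conditioning of Markov chains,'' \emph{Ann. Probab.}, vol.~5, no.~3, pp.~430--450, 1977.

\bibitem{FP}
P.~J. Fitzsimmons and J.~Pitman, ``Kac's moment formula and the Feynman--Kac formula for additive functionals of a Markov process,'' \emph{Stochastic Process. Appl.}, vol.~79, no.~1, pp.~117--134, 1999.

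\end{thebibliography}

\end{document}
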